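# Limits of DC Methods on Black-Box Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

DC (Difference of Convex functions) trust-region methods minimize a nonconvex function over a closed convex set by solving convex subproblems over that set. Each DC decomposition leads to different subproblems, and we ask how much the best ones can achieve. We let a method know the objective completely and minimize any convex function over the feasible set exactly, but we give it no other access to the set. The objective has a Lipschitz Hessian, bounded negative curvature, and a bounded initial gap. The dimension is allowed to grow.

We prove that the worst-case number of subproblems is of order $\varepsilon^{-2}$ for the normal-cone residual. It is of order $\varepsilon^{-7/4}$ for the usual trust-region criticality measure, or $\varepsilon^{-3/2}$ if the objective is quadratic. The lower bounds hold for randomized methods, for rounds of parallel subproblems, and for subproblems that are strictly monotone variational inequalities. The DC algorithm and an accelerated DC trust-region method attain them up to absolute constants.

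We also treat subproblems that couple several copies of the feasible set and are solved up to a feasibility tolerance. The lower bounds for quadratic objectives then apply to the total number of copies, up to a logarithmic factor.

**Keywords:** Trust-region methods, DC algorithm, convex subproblems, oracle complexity, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in C, \tag{1}$$

with $C\subseteq\mathbb R^n$ closed and convex and $f$ smooth but nonconvex.

Le Thi, Huynh, Pham Dinh, Vaz, and Vicente [13] solve (1) by a trust-region method whose steps are computed by the DC algorithm (DCA) [17]. They describe two decompositions of the quadratic model. With the first, an inner iteration is a projection. With the second, it is a convex quadratic minimization over the same set, and they set this choice aside as more expensive. Many other decompositions exist, and a suitable one solves a convex problem in a single step. One may therefore hope that harder convex subproblems lead to far fewer of them.

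We show that, in the worst case, they do not. Suppose that $\nabla^2f\succeq-\mu I$, that $\nabla^2 f$ is $\kappa$-Lipschitz, and that the initial gap is at most $F$. Let a method know $f$ and learn about $C$ only by solving convex programs over it. For small $\varepsilon$ and unrestricted dimension, the number of programs needed to obtain $\operatorname{dist}(0,\nabla f(x)+N(C,x))\le\varepsilon$ is, up to absolute constants,

$$N_\sigma=\frac{F\mu}{\varepsilon^{2}}. \tag{2}$$

For the weaker criticality measure used with trust regions [8, Chapter 12], it is

$$N_\omega=F\min\left\{\frac{\mu}{\varepsilon^{2}},\ \sqrt\mu\,\max\left\{\frac1{\varepsilon^{3/2}},\frac{\kappa^{1/4}}{\varepsilon^{7/4}}\right\}\right\}. \tag{3}$$

Our main contribution is the pair of lower bounds (Theorem 3.1). They cover every DC decomposition of $f$ or of its models, including decompositions chosen adaptively or at random. The hard objectives are separable and satisfy $\|\nabla^2f\|\le3\mu$. Under this bound, projections onto $C$ or onto its intersection with a trust region already attain (2) and (3).

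The closest earlier result is due to Hamaguchi, Marumo, and Takeda [12]. They prove that deterministic methods need $\Omega(\varepsilon^{-2})$ Euclidean projections to reduce the normal-cone residual of a known quadratic. Their proof keeps the undiscovered part of the set orthogonal to each query point. A general convex function can act on all directions at once, so a different argument is needed here. We use monotonicity to compare the solutions of one subproblem over two different sets (Lemma 3.1). This also handles randomization, parallel queries, and variational inequalities.

The examples in [2, 10] show that DCA can be slow for a given decomposition, but they leave open whether another decomposition would be fast. The exponent $7/4$ is known to be optimal for unconstrained gradient methods [20, 21]. Those bounds hide the objective and say nothing once it is known. Under convex constraints, cubic regularization needs only $O(\varepsilon^{-3/2})$ evaluations, provided its nonconvex subproblems are suitably solved [7]. By (3), no method with a bounded number of convex subproblems per iteration can have this iteration count on a black-box set when $\kappa>0$.

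Section 2 defines the problems and methods. The lower bounds are proved in Section 3, and Section 4 treats subproblems with several copies of $C$. Section 5 gives the matching upper bounds, and Section 6 concludes. Unless indicated otherwise, vector norms are Euclidean and matrix norms are spectral.

## 2 Criticality, convex subproblems, and methods

For $\mu,F>0$ and $\kappa\ge0$, let $\mathcal P(\mu,\kappa,F)$ be the class of pairs $(f,C)$, in any dimension $n$, with the following properties:

- $C$ is closed and convex, $0\in C$, and $f(0)-\inf_Cf\le F$;
- $f$ is twice differentiable on $\mathbb R^n$, $\nabla^2f\succeq-\mu I$, and $\nabla^2f$ is $\kappa$-Lipschitz.

Write $N(C,x)$ for the normal cone. For $x\in C$ define

$$\sigma(x)=\operatorname{dist}\big(0,\nabla f(x)+N(C,x)\big),\qquad
\omega(x)=\max_{x'\in C,\ \|x'-x\|\le1}\langle\nabla f(x),x-x'\rangle,$$

and set both to $+\infty$ outside $C$. Then $\omega\le\sigma$, and both vanish exactly at the first-order critical points. If $x,x'\in C$ and $\gamma=\langle\nabla f(x),x-x'\rangle>0$, then

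$$\sigma(x)\ge\frac{\gamma}{\|x-x'\|},\qquad \omega(x)\ge\frac{\gamma}{\max\{1,\|x-x'\|\}}. \tag{4}$$

Given $\varepsilon>0$, put $r=\min\{1,\sqrt{\varepsilon/\kappa}\}$, with $r=1$ if $\kappa=0$. Formula (3) then reads

$$N_\omega=N_\sigma\min\big\{1,\sqrt{\varepsilon/(\mu r)}\big\}.$$

Let $\Gamma_0(\mathbb R^n)$ denote the proper lower semicontinuous convex functions. A *query* has one of two forms.

**(Q1)** A function $\varphi\in\Gamma_0(\mathbb R^n)$. The answer is the least-norm minimizer of $\varphi$ over $C$, or "none" if there is no finite attained minimum.

**(Q2)** A continuous strictly monotone map $G:\mathbb R^n\to\mathbb R^n$. The answer is the point $x\in C$ with $-G(x)\in N(C,x)$, or "none" if there is no such point. This point is unique, and it exists when $C$ is compact [9].

Some tie-breaking rule is needed in (Q1), since otherwise the answer to $\varphi=0$ could be a solution of (1).

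An *$(N,q)$-method* is given $f$ and all parameters. It performs $N$ rounds of at most $q$ queries each and then outputs a point $\hat x\in\mathbb R^n$. Its choices may depend in any measurable way on a random seed and on the answers from earlier rounds. All other computation is free.

A DCA step for $(g+\chi_C)-h$, where $\chi_C$ is the indicator function of $C$, is the query $\varphi=g-\langle w,\cdot\rangle$ with $w\in\partial h(x)$. A trust region in any norm is imposed by adding its indicator to $\varphi$. Projections in any metric, linear minimizations, membership tests, and convexified Newton steps are also queries. Methods that read a description of $C$, such as interior-point methods, lie outside the model.

## 3 The lower bounds

### 3.1 A family of polytopes

Fix integers $K,d\ge1$ and $T\ge2$, and reals $b\ge2$ and $\theta>0$. Put $S=KT$. Call the indices $1+jK$, $j=0,\dots,T-1$, *nodes*. Let $\alpha_s=\sqrt K$ if $s$ is a node, and $\alpha_s=1$ otherwise.

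Let $n=1+2Sd$ and write $x=(t,y,z)$, where $t\in\mathbb R$ and each of $y,z$ consists of $S$ blocks of $d$ coordinates. Let $v_0$ be the coordinate vector of $t$. For $s=1,\dots,S$, draw a coordinate vector $u_s$ from block $s$ of $y$ and a coordinate vector $v_s$ from block $s$ of $z$. All draws are uniform and independent. Let $A$ be the matrix with columns

$$A_s=v_{s-1}+\alpha_su_s+v_s,\qquad s=1,\dots,S,$$

and define the polytope

$$C=\Big\{A\xi+e:\ \xi\in[0,b]^S,\ \ \|e\|_\infty\le\theta\sum_{s=1}^S(b-\xi_s)\Big\}. \tag{5}$$

Let $C_k\subseteq C$ be obtained by also requiring $\xi_s=0$ for $s>k$. This set contains $0$ and depends only on the vectors $u_s,v_s$ with $s\le k$. Its support function is

$$\max_{x\in C_k}\langle a,x\rangle=\theta bS\|a\|_1+b\sum_{s\le k}\max\{0,\ \langle a,A_s\rangle-\theta\|a\|_1\}. \tag{6}$$

Hiding a chain in random directions is a standard device [16, 19], and Pokutta [18] thickens a simplex by balls of varying radii to break ties in linear minimization. Here the thickening puts a price on each column, as (6) shows. The other essential feature is that every random vector enters with a nonnegative coefficient.

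**Lemma 3.1** *Fix $0\le k<S$, the vectors $u_s,v_s$ with $s\le k$, and a query. The probability that its answers over $C$ and over $C_{k+1}$ differ is at most $\beta=12S\sqrt K/(\theta d)$.*

**Proof.** Take first a query $G$ of type (Q2). Let $x$ be its answer over $C_{k+1}$, and put $a=-G(x)$ and $\tau=\theta/(3\sqrt K)$. Say that one of the vectors $u_s,v_s$ with $s>k$ is *exposed* if its inner product with $a$ exceeds $\tau\|a\|_1$.

If none is exposed, then $\langle a,A_s\rangle\le\theta\|a\|_1$ for all $s\ge k+2$. By (6), $\langle a,\cdot\rangle$ then has the same maximum over $C$ as over $C_{k+1}$. Hence $a\in N(C,x)$, and $x$ is also the answer over $C$.

We now bound the probability that a given vector is exposed. Fix all the others, and let this one range over the $d$ coordinate vectors $e_i$ of its block. Write $C_{k+1}^i$, $x^i$, and $a^i$ for the resulting objects. We claim that

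$$a^i_j\ge a^i_i\quad\text{or}\quad a^j_i\ge a^j_j\qquad\text{for all } i\ne j. \tag{7}$$

Suppose both inequalities fail. By (5), we can write $x^j=x'+c(e_j-e_i)$ with $x'\in C^i_{k+1}$ and $c\ge0$. Since $a^i\in N(C^i_{k+1},x^i)$,

$$\langle a^i,x^j-x^i\rangle\le c\,(a^i_j-a^i_i)\le0 .$$

In the same way $\langle a^j,x^i-x^j\rangle\le0$. Adding gives $\langle G(x^j)-G(x^i),x^j-x^i\rangle\le0$, so $x^i=x^j$ and $a^i=a^j$. But then one of the inequalities in (7) holds, a contradiction.

Let $E=\{i:a^i_i>\tau\|a^i\|_1\}$, and count the pairs $(i,j)\in E\times E$ with $a^i_j>\tau\|a^i\|_1$. By (7) there are at least $|E|(|E|+1)/2$ of them. For each $i$ there are at most $1/\tau$. Thus $|E|\le2/\tau$, and the vector is exposed with probability at most $2/(\tau d)$. A union bound over at most $2S$ vectors gives $\beta$.

Now take a query $\varphi$ of type (Q1). The two answers differ only if the answer over $C$ is a point outside $C_{k+1}$. Let $\mathcal B$ be the finite set of outcomes where this happens.

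For each outcome in $\mathcal B$, the minimizer of $\varphi+\nu\|\cdot\|^2$ over $C$ tends to the least-norm minimizer of $\varphi$ as $\nu\downarrow0$. Since $C_{k+1}$ is closed, we can fix $\nu>0$ so that it lies outside $C_{k+1}$ for all outcomes in $\mathcal B$.

The Moreau envelopes $\varphi_j(x)=\min_{x'}\{\varphi(x')+j\|x-x'\|^2\}$ are convex and continuously differentiable, and they increase to $\varphi$. By compactness, the minimizers of $\varphi_j+\nu\|\cdot\|^2$ over $C$ tend to that of $\varphi+\nu\|\cdot\|^2$. So for some $j$, the (Q2) query $G(x)=\nabla\varphi_j(x)+2\nu x$ has its answer outside $C_{k+1}$ for all outcomes in $\mathcal B$. The first part of the proof gives $\mathbb P(\mathcal B)\le\beta$. □

**Lemma 3.2** *Let $N<S$, and fix an objective that does not depend on the random vectors. The output of any $(N,q)$-method lies in $C\setminus C_{N+1}$ with probability at most $(Nq+1)\beta$.*

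**Proof.** Fix the seed, and append a round with the single query $\|\cdot-\hat x\|^2$. Consider the fictitious run in which round $k$ is answered over $C_k$. Its queries in round $k+1$ depend only on the vectors of index at most $k$.

By Lemma 3.1, with probability at least $1-(Nq+1)\beta$ all its answers are also the answers over $C$. The true and fictitious runs then coincide. If $\hat x\in C$, the last answer is $\hat x$ itself, so $\hat x\in C_{N+1}$. □

### 3.2 The objective function

We use a function $V:\mathbb R\to\mathbb R$ with $V(0)=V'(0)=0$, in one of two forms.

- *Quadratic case:* $V(t)=t^2/2$, and $b=2$.
- *General case:* $V''(t)=\max\{-1,\min\{1,2-t\}\}$, and $b\ge2$ is arbitrary.

In both cases $V'(t)=t$ on $[0,1]$, $|V''|\le1$, and $V\le4$ on $[0,b]$. In the general case the maximum of $V$ on $[0,\infty)$ is $V(4)=11/3$.

Define the separable function

$$f(t,y,z)=-\frac tK-t^2+\sum_{s=1}^S\sum_{i=1}^d\psi_s(y_{s,i})-\frac12\|z\|^2,$$

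where $\psi_s(y)=\frac2K\big(y^2-V(y/\sqrt K)\big)$ if $s$ is a node, and $\psi_s(y)=2y^2$ otherwise. This function does not depend on the random vectors. Its Hessian is diagonal and satisfies $-2I\preceq\nabla^2f\preceq6I$. The Hessian is constant in the quadratic case and $2K^{-5/2}$-Lipschitz in the general case.

Put $\xi_{S+1}=0$ and $\zeta_j=\xi_{1+jK}$ for $0\le j\le T$. The coordinates of $A\xi$ along $v_0$, $u_s$, and $v_s$ are $\xi_1$, $\alpha_s\xi_s$, and $\xi_s+\xi_{s+1}$. Therefore

$$f(A\xi)=Q(\xi):=-\frac{\xi_1}K+\frac12\sum_{s=1}^S(\xi_{s+1}-\xi_s)^2-\frac2K\sum_{j=0}^{T-1}V(\zeta_j).$$

Quadratic chains with a nonconvex potential come from Carmon, Duchi, Hinder, and Sidford [6]. Using the potential once per block is in the spirit of Zhou [21].

Since $\sum_s(\xi_{s+1}-\xi_s)^2\ge\xi_1^2/S$, we have

$$Q\ge-\frac{S}{2K^2}-\frac{8T}{K}=-\frac{8.5\,T}{K}\quad\text{on }[0,b]^S. \tag{8}$$

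Write $|\xi|^2=\sum_s\alpha_s^2\xi_s^2$, and note that $\|A\xi\|\le\sqrt5\,|\xi|$ for all $\xi\in\mathbb R^S$.

**Lemma 3.3** *If $\xi\in[0,b]^S$ and $\zeta_{T-1}<1$, there is $\xi'\in[0,b]^S$ such that $g=\langle\nabla Q(\xi),\xi-\xi'\rangle$ satisfies*

$$g\ge(b-1)/K,\qquad |\xi-\xi'|\le2K^{3/2}g .$$

**Proof.** Let $j$ be the first index with $\zeta_j<1$, and let $h_s=\max\{0,1-|s-1-jK|/K\}$. Then $|h|^2\le2K$. If $j\ge1$, we have $\zeta_{j-1}\ge1$, and so

$$K\langle\nabla Q(\xi),h\rangle=(2\zeta_j-\zeta_{j-1}-\zeta_{j+1})-2\zeta_j\le-1 .$$

If $j=0$, the same quantity equals $-1+(\zeta_0-\zeta_1)-2\zeta_0\le-1$.

Let $\bar\xi$ be the piecewise affine interpolant of $\zeta_0,\dots,\zeta_T$, and put $\xi'=\bar\xi+(b-1)h$. This vector interpolates values in $[0,b]$, so it lies in $[0,b]^S$.

The difference $w=\xi-\bar\xi$ vanishes at the nodes and at $S+1$. Put $R^2=\sum_s(w_{s+1}-w_s)^2$. On each segment between consecutive interpolation points, the increments of $\bar\xi$ are constant and those of $w$ sum to zero. Hence $\langle\nabla Q(\xi),w\rangle=R^2$, which gives

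$$g\ge R^2+(b-1)/K.$$

The Cauchy–Schwarz inequality on each segment yields

$$|w|=\|w\|\le KR\le\tfrac12K^{3/2}(R^2+1/K)\le\tfrac12K^{3/2}g .$$

Also $(b-1)|h|\le\sqrt2K^{3/2}g$. Since $\xi-\xi'=w-(b-1)h$, the result follows. □

From now on we take

$$\eta=\frac1{100\,bK\sqrt S},\qquad\theta=\frac{\eta}{bS\sqrt n},$$

so that $\|e\|\le\eta$ in (5).

**Lemma 3.4** *We have $f(0)-\min_Cf\le9T/K$. For every $x\in C_{S-K}$ there is $x'\in C$ such that $\gamma=\langle\nabla f(x),x-x'\rangle$ satisfies*

$$\gamma\ge\frac{b-1}{2K},\qquad\|x-x'\|\le8K^{3/2}\gamma. \tag{9}$$

**Proof.** Write $x=A\xi+e$ as in (5). From $|\xi|^2\le2Sb^2$ we obtain $\|\nabla f(A\xi)\|\le1+6\|A\xi\|\le20b\sqrt S$. Thus $f(x)\ge Q(\xi)-1/(5K)-\eta^2$. Together with (8) and $f(0)=0$, this proves the first claim.

If $x\in C_{S-K}$, we may take $\zeta_{T-1}=0$. Let $\xi'$ and $g$ be given by Lemma 3.3, and put $x'=A\xi'$. Since $g\ge1/K$,

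$$\|x-x'\|\le2\sqrt5K^{3/2}g+\eta\le5K^{3/2}g,$$

and

$$\gamma\ge g-\eta\|\nabla f(A\xi)\|-6\eta\|x-x'\|\ge g-0.2g-0.15g\ge\tfrac58g .$$

These two inequalities imply (9). □

### 3.3 The main result

**Theorem 3.1** *Let $\mu,F>0$, $\kappa\ge0$, $q\ge1$, and $0<\varepsilon\le\min\{\mu,10^{-5}F\}$. Let $\pi$ be $\sigma$ or $\omega$. There is a separable function $f$ with $-\mu I\preceq\nabla^2f\preceq3\mu I$ that has the following property. For every $(N,q)$-method with $N\le10^{-5}N_\pi$, there is a polytope $C$ such that $(f,C)\in\mathcal P(\mu,\kappa,F)$ and*

$$\mathbb P\big(\pi(\hat x)>\varepsilon\big)\ge0.99 .$$

*The dimension is bounded by a polynomial in $q$, $\mu/\varepsilon$, $\kappa/\varepsilon$, and $F/\varepsilon$. The function $f$ is quadratic if $\pi=\sigma$ or $\kappa\le\varepsilon$.*

**Proof.** If $\pi=\sigma$, take $K=1$ and the quadratic case. If $\pi=\omega$, take $K=\lceil\sqrt{\mu r/\varepsilon}\,\rceil$ and $b=1+1/r$, with the quadratic case when $r=1$ and the general case otherwise. Set

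$$\lambda=\frac{32\,\varepsilon K^{3/2}}{\mu},\qquad T_0=\frac{F\mu}{4608\,\varepsilon^2K^2},\qquad T=\lfloor T_0\rfloor .$$

Since $K^2\le4\mu/\varepsilon$, we have $T_0\ge5$. Moreover $N_\pi\le2N_\sigma/K=9216KT_0$. Hence

$$10^{-5}N_\pi+1\le KT_0/10+1\le K(T-1)=S-K. \tag{10}$$

Replace $f$ by $x\mapsto\frac\mu2\lambda^2f(x/\lambda)$, and replace each $C_k$ by $\lambda C_k$. Both classes of queries are invariant under this scaling, so Lemma 3.2 still applies.

The Hessian now lies between $-\mu I$ and $3\mu I$. The initial gap is at most $4608\varepsilon^2K^2T/\mu\le F$. In the general case, the Lipschitz constant of the Hessian is at most

$$\frac{\mu^2}{32\,\varepsilon K^4}\le\frac{\varepsilon}{32r^2}\le\kappa .$$

So every outcome belongs to $\mathcal P(\mu,\kappa,F)$.

After scaling, (9) becomes

$$\gamma\ge\frac{256(b-1)\varepsilon^2K^2}{\mu},\qquad\|x-x'\|\le\frac\gamma{2\varepsilon}.$$

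When $\pi=\omega$, the first inequality gives $\gamma\ge256\varepsilon$. For either measure, (4) now shows that $\pi\ge2\varepsilon$ on $C_{S-K}$.

By (10) and Lemma 3.2, the event $\pi(\hat x)\le\varepsilon$ has probability at most $(Nq+1)\beta$. Since $n\le3Sd$, this is at most a polynomial in $S,b,q$ divided by $\sqrt d$. Choose $d$ to make that bound at most $0.01$. Some outcome $C$ is at least as hard for the method as the average, which completes the proof. □

The analysis in [13] assumes a Lipschitz Hessian but prescribes no bound on the curvature. Letting $\mu\to\infty$ in Theorem 3.1 shows that this hypothesis supports no dimension-free rate. For deterministic projection methods and the measure $\sigma$, this was shown in [12].

**Corollary 3.1** *Let $0<\varepsilon\le10^{-5}F$, and let $N$ and $q$ be arbitrary. For every $(N,q)$-method there is a problem (1), with $f$ quadratic, $C$ a polytope containing $0$, and initial gap at most $F$, on which $\sigma(\hat x)\ge\omega(\hat x)>\varepsilon$ with probability at least $0.99$.*

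## 4 Subproblems with several copies of the feasible set

A convex program may mention $C$ more than once, for instance through the constraints $x+p\in C$ and $x-p\in C$. Theorem 3.1 does not cover such programs, because its parallel queries are uncoupled.

A *lifted query with $q$ copies* is a function $\varphi\in\Gamma_0(\mathbb R^{n\times q})$. Let $C^q$ be the set of matrices whose columns lie in $C$. As in weak optimization [11], a *$\delta$-answer* is any $X$ with

$$\operatorname{dist}(X,C^q)\le\delta,\qquad\varphi(X)\le\inf_{C^q}\varphi .$$

In this section, distances between matrices are taken in the Frobenius norm.

We use Gaussian concentration [4, Theorem 5.6]. It states that if $U$ has independent $N(0,1/d)$ coordinates and $\phi$ is 1-Lipschitz, then each of the events $\pm(\phi(U)-\mathbb E\phi(U))\ge t$, $t\ge0$, has probability at most $e^{-dt^2/2}$.

**Lemma 4.1** *Let $U=\operatorname{diag}(U_1,U_2)$, where the rectangular blocks have independent $N(0,1/d)$ entries. Let $M=\operatorname{diag}(M_1,M_2)$ have square blocks of matching sizes, with $\|M\|\le1$. Let $\Phi$ be a lower semicontinuous convex function of such matrices $U$, with values in $\mathbb R\cup\{+\infty\}$. Put $t_d=\sqrt{2\ln d/d}$. With probability at least $1-2/d$, there is $\tilde U$ within distance $2t_d$ of $UM$ such that $\Phi(\tilde U)\le\Phi(U)$.*

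**Proof.** Let $\ell\in\mathbb R\cup\{+\infty\}$ be the least value with $\mathbb P(\Phi(U)\le\ell)\ge1/d$. Then $\mathbb P(\Phi(U)<\ell)\le1/d$. The distance $\phi$ to the closed convex set $\{\Phi\le\ell\}$ is convex and 1-Lipschitz. It vanishes with probability at least $1/d$, so concentration gives $\mathbb E\phi(U)\le t_d$.

If $U'$ is an independent copy of $U$, then $UM+U'(I-M^\top M)^{1/2}$ has the same law as $U$. Jensen's inequality therefore gives $\mathbb E\phi(UM)\le t_d$. By concentration again, $\phi(UM)\le2t_d$ with probability at least $1-1/d$. Take for $\tilde U$ the projection of $UM$ onto $\{\Phi\le\ell\}$. □

The next proof combines this lemma with a net, as in the proof of Dvoretzky's theorem [15], and with a determinant argument familiar from linear bandits [1].

**Theorem 4.1** *Let $\kappa=0$, let $\mu,F,\varepsilon,\pi$ be as in Theorem 3.1, and let $\delta>0$. Put*

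$$\Lambda=\left\lceil\log_2\Big(1+\frac{200F}{\varepsilon\delta^2}\Big)\right\rceil .$$

*There is a quadratic $f$, in sufficiently large dimension, with the following property. Suppose a randomized method knows $f$ and makes lifted queries with at most $10^{-5}N_\pi/\Lambda$ copies in total. Then there are a polytope $C$ with $(f,C)\in\mathcal P(\mu,0,F)$ and a rule for choosing $\delta$-answers such that, with probability at least $0.99$, $\pi>\varepsilon$ at every point within distance $\varepsilon/\mu$ of the output. The rule may depend on the earlier queries.*

**Proof.** Take $K,T,S,\lambda$ from the proof of Theorem 3.1, and $Q$ from the quadratic case. We work with the problem before scaling. The tolerance is then $7\tau$, where $\tau=\delta/(7\lambda)$, and the distance $\varepsilon/\mu$ becomes at most $1/32$. Since $S\lambda^2\le\frac29FK^2/\mu\le F/\varepsilon$, we have

$$1+4S/\tau^2\le2^\Lambda. \tag{11}$$

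All limits below are taken as $d\to\infty$, and they are uniform over methods.

*The instance.* On $\mathbb R\times\mathbb R^d\times\mathbb R^d$, let

$$f(t,y,z)=-t/K-t^2+\tfrac12\|y\|^2-\tfrac12\|z\|^2 .$$

Keep $v_0$ as before. For $s=1,\dots,S$, draw independent $N(0,I/d)$ vectors $u_s$ in the $y$-space and $v_s,w_s$ in the $z$-space. Put

$$A_s=v_{s-1}+\bar\alpha_su_s+w_s+v_s,$$

where $\bar\alpha_s=\sqrt{5-2/K}$ at nodes and $\bar\alpha_s=\sqrt5$ elsewhere. Let $C=A[0,2]^S$, and define $C_k$ by requiring $\xi_s=0$ for $s>k$.

If the vectors were orthonormal, we would have $f(A\xi)=Q(\xi)$ and $\|A\|\le\sqrt{10}$. For $\zeta_{T-1}<1$, Lemma 3.3 would then give $\gamma\ge1/K$ and $\|x-x'\|\le7K^{3/2}\gamma$ at $x=A\xi$, $x'=A\xi'$.

These quantities are continuous in the Gram matrix of the vectors, uniformly in $\xi,\xi'\in[0,2]^S$, and the Gram matrix tends to the identity in probability. So there is an event $\mathcal G$, of probability tending to one, on which:

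- $f\ge-9T/K$ on $C$, and (9) holds at every $A\xi\in C$ with $\zeta_{T-1}<1$;
- $\|A\|\le4$, and all the vectors have norm at most $2$;
- $\langle A\xi,u_s\rangle\ge\xi_s-1/4$ for all $s$ and all $\xi\in[0,2]^S$.

*Truncation.* Fix $k$ and $q$ with $k'=k+q\Lambda\le S$. Let $\Xi\in[0,2]^{S\times q}$ have rows $\xi_s^\top$, and put

$$\Sigma_j=\tau^2I+\sum_{s>j}\xi_s\xi_s^\top .$$

Then $\det\Sigma_{j-1}=(1+\xi_j^\top\Sigma_j^{-1}\xi_j)\det\Sigma_j$. By the arithmetic–geometric mean inequality and (11),

$$\det\Sigma_k\le(\tau^2+4S)^q\le2^{q\Lambda}\det\Sigma_{k'} .$$

Hence some $j$ with $k<j\le k'$ satisfies $\xi_j^\top\Sigma_j^{-1}\xi_j\le1$. Put $c_s=\xi_s^\top\Sigma_j^{-1}\xi_j$. Expanding $\xi_j=\Sigma_j\Sigma_j^{-1}\xi_j$ gives

$$\sum_{s>j}c_s^2\le1,\qquad\Big\|\xi_j-\sum_{s>j}c_s\xi_s\Big\|\le\tau. \tag{12}$$

Let $\Xi'$ be $\Xi$ with the rows after $j$ set to zero, so that $A\Xi'\in C_{k'}^q$. Let $U$ have as columns the random vectors of index greater than $k$. Apart from a zero row, $U$ has the form required in Lemma 4.1. Since $j>k$, we can write

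$$A\Xi=X_0+UZ,\qquad A\Xi'=X_0+UZ',$$

where $X_0$ involves only vectors of index at most $k$. The rows of $Z$ belonging to $u_s$, $w_s$, and $v_s$ are $\bar\alpha_s\xi_s^\top$, $\xi_s^\top$, and $(\xi_s+\xi_{s+1})^\top$.

Define $M$ by its action on rows. It replaces the row of $v_j$ by the combination, with coefficients $c_s$, of the rows of $w_s$ for $s>j$. It sets all rows of index greater than $j$ to zero and keeps the rest. The rows of $M$ have disjoint supports and norms at most one, so $\|M\|\le1$. Also, $M$ does not mix the $y$-space with the $z$-space. By (12), $MZ$ and $Z'$ differ in a single row, by at most $\tau$. Thus, on $\mathcal G$,

$$\operatorname{dist}(X_0+UMZ,\ C^q_{k'})\le2\tau. \tag{13}$$

*One query.* Fix the vectors of index at most $k$ and a query $\varphi$ with $q$ copies. Let $\varphi^\flat(X)$ be the minimum of $\varphi$ over the ball of radius $4\tau$ around $X$. This function is convex and lower semicontinuous.

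Take a finite $\tau$-net of $[0,2]^{S\times q}$, independent of $d$. For each $\Xi$ in the net, apply Lemma 4.1 to $\Phi(U)=\varphi^\flat(X_0+UZ)$ and the matrix $M$ above. With probability tending to one, all these applications succeed.

Suppose they do, and that $\mathcal G$ holds. Choose $\Xi$ in the net within $\tau$ of a minimizer of $\varphi(A\,\cdot)$ over $[0,2]^{S\times q}$. Then

$$\varphi^\flat(X_0+\tilde UZ)\le\varphi^\flat(A\Xi)\le\inf_{C^q}\varphi .$$

By (13), there is an $X$ with $\varphi(X)\le\inf_{C^q}\varphi$ and

$$\operatorname{dist}(X,C_{k'}^q)\le6\tau+2t_d\|Z\|\le7\tau$$

for large $d$. So the least-norm minimizer of $\varphi$ over the closed $7\tau$-neighborhood of $C^q_{k'}$ is a valid answer. (If $\varphi$ is infinite throughout that neighborhood, every point of it counts as a minimizer.) This answer depends only on the vectors of index at most $k'$.

*The whole run.* Start with $k=0$, answer each query in this way, and then replace $k$ by $k'$. Given the vectors of index at most the current $k$, the later vectors remain independent Gaussians. By (10), $k$ never exceeds $S-K$. There are at most $S$ queries, so with probability tending to one $\mathcal G$ holds and all answers are valid. The actual rule gives these answers when they are valid, and exact minimizers otherwise.

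In the run that always uses these answers, the output $\hat x$ is independent of $u=u_{S-K+1}$. So with probability tending to one, either $\|\hat x\|>8\sqrt S+1$ or $\langle\hat x,u\rangle\le1/4$. On $\mathcal G$, the first alternative puts $\hat x$ at distance more than $1$ from $C$. Under the second, every $A\xi\in C$ within $1/32$ of $\hat x$ has

$$\zeta_{T-1}\le\tfrac14+\tfrac14+\tfrac1{16}<1,$$

so (9) holds there. Scaling and averaging as in Theorem 3.1 complete the proof. □

## 5 A matching DC trust-region method

For $\sigma$, the matching upper bound is the classical one for DCA [2, 17]. Starting from $x_0=0$, let $x_{k+1}$ minimize the convex function $f+\frac\mu2\|\cdot-x_k\|^2$ over $C$. Then

$$\sigma(x_{k+1})\le\mu\|x_{k+1}-x_k\|,\qquad f(x_k)-f(x_{k+1})\ge\tfrac\mu2\|x_{k+1}-x_k\|^2 .$$

Hence $\lceil2N_\sigma\rceil$ queries suffice.

For $\omega$, we keep the subproblem of [13] and change the inner iteration. At $x_k$, put $H=\nabla^2f(x_k)$ and

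$$m(p)=f(x_k)+\langle\nabla f(x_k),p\rangle+\tfrac12\langle p,Hp\rangle,\qquad D=\{p:\ x_k+p\in C,\ \|p\|\le\Delta\}.$$

Write $\|p\|_M^2=\langle p,Mp\rangle$. Any symmetric $M$ with

$$0\preceq M\preceq\rho I,\qquad H+M\succeq0 \tag{14}$$

gives the DC decomposition $(m+\frac12\|\cdot\|_M^2+\chi_D)-\frac12\|\cdot\|_M^2$.

The choice $M=\mu I$, with $\rho=\mu$, corresponds to the second decomposition of [13]. If $\|\nabla^2f\|\le L$, the choice $M=LI-H$, with $\rho=2L$, corresponds to the first. In that case each subproblem below is a projection onto $D$.

The inner iteration combines three known ideas: acceleration by convex combinations [3], output of an averaged point [14], and a search for negative curvature among the iterates [5].

**Algorithm 5.1 (Accelerated DC trust-region algorithm)**

**Step 0 (initialization):** Given $\varepsilon$, $\kappa$, and $\rho$, set $\Delta=r/2$, $l_0=\lceil\sqrt{\rho r/\varepsilon}\,\rceil$, $a=1/(16l_0+1)$, $x_0=0$, and $k=0$.

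**Step 1 (convex subproblems):** Choose $M$ satisfying (14), and set $p^0=z^0=0$. For $l=1,\dots,l_0$, compute

$$z^l\in\operatorname*{argmin}_{z\in D}\ \frac1a\,m\big((1-a)p^{l-1}+az\big)+\frac a2\|z-z^{l-1}\|_M^2,$$

$$c^l=p^{l-1}+a(z^l-p^{l-1}),\qquad p^l=p^{l-1}+2a(z^l-p^{l-1}).$$

**Step 2 (trial step):** Let $\bar c$ be the mean of $c^1,\dots,c^{l_0}$. Let $p_k$ minimize $m$ among the $2l_0$ points $p^{l_0}\pm\frac12(c^l-\bar c)$.

**Step 3 (termination or acceptance):** If $m(0)-m(p_k)\le\varepsilon\Delta/16$, return $\hat x=x_k+\bar c$. Otherwise set $x_{k+1}=x_k+p_k$ and repeat from Step 1 with $k+1$ in place of $k$.

**Theorem 5.1** *Let $(f,C)\in\mathcal P(\mu,\kappa,F)$, and let (14) hold at every iteration. Algorithm 5.1 returns a point $\hat x\in C$ with $\omega(\hat x)\le\varepsilon$ after at most $1+96F/(\varepsilon r)$ iterations. Each iteration solves $l_0$ convex subproblems.*

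**Proof.** The subproblems have Hessian $a(H+M)$, so they are convex. All $p^l$ and $c^l$ lie in $D$ and have norm at most $2al_0\Delta\le\Delta/8$.

We first show that $p_k\in D$. We have $p^l=c^l+(z^l-c^l)/(16l_0)$. Thus $p^{l_0}$ is a convex combination of points of $D$ in which $c^l$ has weight at least $(1-\frac1{8l_0})^{l_0}\ge\frac12$. It follows that $2p^{l_0}-c^l\in D$ and, by averaging, that $2p^{l_0}-\bar c\in D$. Each point in Step 2 is the midpoint of $2p^{l_0}-\bar c$ and $c^l$, or of $2p^{l_0}-c^l$ and $\bar c$. So it lies in $D$.

Let $g^l=\nabla m(c^l)$ and $y\in D$. The optimality condition for $z^l$ gives

$$\langle g^l,z^l-y\rangle\le a\langle M(z^{l-1}-z^l),z^l-y\rangle\le\frac a2\big(\|z^{l-1}-y\|_M^2-\|z^l-y\|_M^2\big).$$

The point $c^l$ is the midpoint of $p^{l-1}$ and $p^l$, and $z^l-c^l=8l_0(p^l-p^{l-1})$. Since $m$ is quadratic,

$$\langle g^l,z^l-c^l\rangle=8l_0\big(m(p^l)-m(p^{l-1})\big).$$

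Subtract this identity from the preceding inequality and average over $l$. Using $a\rho\Delta^2/(2l_0)\le\varepsilon\Delta/64$, we obtain

$$\frac1{l_0}\sum_l\langle g^l,c^l-y\rangle\le\frac{\varepsilon\Delta}{64}+8\big(m(0)-m(p^{l_0})\big).$$

The left side equals $\langle\nabla m(\bar c),\bar c-y\rangle+W$, where $W=\frac1{l_0}\sum_l\langle c^l-\bar c,H(c^l-\bar c)\rangle$. The mean of $m$ over the points in Step 2 is $m(p^{l_0})+W/8$, and this is at least $m(p_k)$. Therefore

$$\langle\nabla m(\bar c),\bar c-y\rangle\le\frac{\varepsilon\Delta}{64}+8\big(m(0)-m(p_k)\big)\qquad\text{for all }y\in D. \tag{15}$$

Suppose the algorithm stops, and let $x'\in C$ with $\|x'-\hat x\|\le1$. Then $y=\bar c+\frac78\Delta(x'-\hat x)$ lies in $D$, and (15) yields $\langle\nabla m(\bar c),\hat x-x'\rangle\le33\varepsilon/56$. Since $\kappa\Delta^2\le\varepsilon/4$,

$$\|\nabla f(\hat x)-\nabla m(\bar c)\|\le\frac\kappa2\|\bar c\|^2\le\frac{\varepsilon}{512}.$$

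Thus $\omega(\hat x)\le\varepsilon$.

If the algorithm does not stop, then

$$f(x_k)-f(x_{k+1})\ge\frac{\varepsilon\Delta}{16}-\frac{\kappa\Delta^3}6\ge\frac{\varepsilon r}{96}.$$

This can happen at most $96F/(\varepsilon r)$ times. □

**Corollary 5.1** *Let $0<\varepsilon\le\min\{\mu,10^{-5}F\}$, and let $\pi$ be $\sigma$ or $\omega$. The least number of queries that guarantees $\pi(\hat x)\le\varepsilon$ with probability at least $1/2$ on all of $\mathcal P(\mu,\kappa,F)$ lies between $10^{-5}N_\pi$ and $200N_\pi$.*

**Proof.** The lower bound is Theorem 3.1. If $\pi=\sigma$ or $\mu r<\varepsilon$, then $N_\pi=N_\sigma$ and DCA gives the upper bound. Otherwise, use Algorithm 5.1 with $M=\mu I$ and $\rho=\mu$. It makes at most

$$\frac{97F}{\varepsilon r}\cdot2\sqrt{\frac{\mu r}{\varepsilon}}=194N_\omega$$

queries. □

## 6 Conclusions

We have determined, up to absolute constants, how many exact convex subproblems are needed to find an approximate critical point of a problem in $\mathcal P(\mu,\kappa,F)$. Subproblems harder than projections remove the dependence on the positive curvature of $f$. When positive and negative curvature have comparable bounds, no DC decomposition improves the worst-case order, and neither do randomization and parallel queries.

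The lower bounds require a growing dimension and a feasible set that is accessed only through subproblems. They do not apply to an explicitly given box, the case tested numerically in [13]. For coupled copies of the feasible set, we do not know whether Theorem 4.1 has a counterpart for exact answers, or whether its logarithmic factor can be removed.
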